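# Variable Selection without Clustering in Gaussian Mixtures with Many Components and Class-Dependent Missing Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Variable selection in model-based clustering usually proceeds by fitting mixtures, although estimating $K$ overlapping components can require a sample size exponential in $K$. We show that the variables can be selected without the fit. We study the SRUW model with $D$ variables, at most $s$ of them relevant, with bounded mean entries and well-conditioned covariances. Cluster proportions are at least $w$, and relevant variables have strength at least $\gamma$. Under a common covariance, strength is the partial $R^2$ of the cluster label. The entries of a record share a response rate of at least $q$, which may depend on the record's cluster and values. We require $qD$ to exceed a multiple of the logarithm of the sample size.

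For a common covariance, a polynomial-time procedure recovers the relevant variables from $s^2(C/(\gamma q))^{(1+o(1))\ln(1/w)}\ln D$ records. It needs no separation, initialization or knowledge of $K$. For balanced clusters and fixed $\gamma,q$, this is polynomial in $K$. The degree $\ln(1/(\gamma q))+O(1)$ is minimax optimal when $\gamma\le1/9$ and $s$ grows faster than $\ln(1/w)$. For unrestricted covariances, with strength measured against the largest within-cluster residual variance, the sample size remains polynomial in $1/w$. Redundant and independent variables are also recovered, given a lower bound on the regression coefficients.

## 1 Introduction

**Variable Roles in Model-based Clustering.** Raftery and Dean [21] cast variable selection for Gaussian mixtures as a choice between models. Maugis, Celeux and Martin-Magniette [17] developed this into the SRUW model. Its relevant variables $\mathbb S$ follow a mixture, its redundant variables $\mathbb U$ are regressed on a subset $\mathbb R\subseteq\mathbb S$, and the variables $\mathbb W$ are independent of the rest. Procedures for this model fit many mixtures and compare their penalized likelihoods. The mixtures can be large: the transcriptome analysis in [14] has 18 clusters. We ask whether finding the roles must be as hard as estimating the mixture.

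**Related Works on Variable Selection.** Celeux, Maugis-Rabusseau and Sedki [9] replaced stepwise search by a penalized ranking and one pass through the ranked list. Ho et al. [14] extended this scheme to informative missingness and studied its consistency. Their analysis assumes a restricted eigenvalue condition on the Fisher information, as well as error bounds for the individual BIC decisions. Their ranking lemma separates variables with a nonzero component mean from the others. It does not separate $\mathbb S$ from $\mathbb U$, since redundant variables generally inherit nonzero means. Finite-sample guarantees for sparse clustering with unknown covariance are available for two components [3, 24], or under separation and a suitable initialization [8].

**Related Works on Mixtures with Many Components.** Without separation, parameter estimation needs exponentially many observations in $K$, even on the line [20, 27]. Density estimation is easier, and for spherical location mixtures it can be done in polynomial time [28].

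The closest technical work is by Buhai and Steurer [6], Anderson et al. [2] and Diakonikolas et al. [10]. They show and exploit the fact that a nontrivial common-variance mixture with proportions at least $w$ matches only $O(\ln(1/w))$ Gaussian moments. With this fact, [2] clusters well-separated common-covariance mixtures from $D^{O(\ln(1/w))}f(1/w)$ complete observations, for some function $f$. A statistical query lower bound of $D^{\Omega(\ln K)}$ holds even for equal proportions [10]. We use the same principle, in a quantitative form with the sharp leading constant.

**Handling Missing Data.** Variable roles under missingness at random were considered in [18]. Sportisse et al. [22] studied MNARz, a missing-not-at-random mechanism in which the missing rate of a record depends on its cluster. This is the mechanism adopted in [14]. Even [13] obtained thresholds for clustering spherical mixtures with entries missing completely at random (MCAR).

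**Main Contribution.** We recover the SRUW roles using linear programs and one-dimensional normality tests. We assume bounded parameters, relevant variables of strength at least $\gamma$, and record-level response rates at least $q$, with $qD$ at least logarithmic in the sample size. Recovering $\mathbb R,\mathbb U,\mathbb W$ also needs a lower bound on the regression coefficients.

1. For fixed $\gamma$ and $q$, the sample size is polynomial in $1/w$ and $|\mathbb S|$, and logarithmic in $D$. The running time is polynomial. This holds for every covariance form (Theorem 1).
2. For a common covariance, the degree in $1/w$ is $\ln(1/(\gamma q))+O(1)$. No estimator improves on this when $\gamma\le1/9$ and $|\mathbb S|$ may grow faster than $\ln(1/w)$ (Theorem 2).
3. For a common covariance and means within bounded Mahalanobis distance, the sample size depends on neither $K$ nor the proportions. In the same class, determining $K$ takes super-exponentially many records (Proposition 1).

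To our knowledge, these are the first guarantees for SRUW role recovery that are polynomial in the number of balanced clusters without a separation condition.

**Paper Organization.** Section 2 gives the model and assumptions, Section 3 the procedure, and Section 4 the results. Section 5 discusses limitations. Complete proofs are in the supplementary material.

**Notation.** Variables are indexed by $d\in[D]$ and clusters by $k\in[K]$. The vector $e_d$ is a coordinate vector, $G$ is a standard normal variable, and $\mathrm{He}_j$ is the probabilists' Hermite polynomial. The positive constants $c,C$ may change from line to line. They depend only on the constant $\kappa$ of Assumption 1.

## 2 Background

**The SRUW Model.** A record has a label $Z$ with $\mathbb P(Z=k)=\pi_k$, and a $D$-dimensional vector $Y$ with $Y\mid Z=k\sim\mathcal N(\mu_k,\Sigma_k)$. Write $m=\mathbb EY$ and $V=\mathrm{Cov}(Y)$. We use only the following property of the SRUW model:
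$$
Y^{\mathbb S^c}=a+\beta^\top Y^{\mathbb S}+E,\qquad E\text{ centered Gaussian and independent of }(Z,Y^{\mathbb S}).\tag{1}
$$
The nonzero rows of $\beta$ form $\mathbb R$, its nonzero columns form $\mathbb U$, and its zero columns form $\mathbb W$. The covariance is *common* if all $\Sigma_k$ equal one unknown matrix $\Sigma$. This is the form used for the transcriptome data in [14].

**Assumption 1 (Bounded parameters).** For some $\kappa\ge1$, every $\Sigma_k$ has eigenvalues in $[1/\kappa,\kappa]$ and $\|\mu_k\|_\infty\le\kappa$. Moreover, $|\mathbb S|\le s$.

The compactness assumption in [14] implies these parameter bounds. No precision matrix is assumed sparse.

**Strength of a Relevant Variable.** For $d\in\mathbb S$, let $L_d$ be the residual of the population least-squares regression of $Y_d$ on $Y^{\mathbb S\setminus\{d\}}$, with intercept. Define
$$
\gamma_d=\left|1-\frac{\max_k\mathrm{Var}(L_d\mid Z=k)}{\mathrm{Var}(L_d)}\right|.
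$$

**Assumption 2 (Strength).** For some $\gamma\in(0,1]$, we have $\gamma_d\ge\gamma$ for all $d\in\mathbb S$.

Under a common covariance, $\gamma_d=\mathrm{Var}(\mathbb E[L_d\mid Z])/\mathrm{Var}(L_d)$, the partial $R^2$ of the label. It vanishes exactly when $L_d$ is independent of $(Z,Y^{\mathbb S\setminus\{d\}})$, that is, when $d$ can be removed from $\mathbb S$ in (1). Assumption 2 then only quantifies the minimality of $\mathbb S$. For unrestricted covariances it is a further restriction.

**Missingness.** Let $O\subseteq[D]$ be the observed coordinates of a record, and let $O_d=\mathbf 1\{d\in O\}$. The data are independent copies of $(O,Y^O)$.

**Assumption 3 (Record-level response rates).** Each record has an unobserved rate $Q\in[q,1]$, with $q>0$, that may depend arbitrarily on $(Y,Z)$. Given $(Y,Z,Q)$, the $O_d$ are independent Bernoulli$(Q)$ variables.

MNARz is the case where $Q$ is a function of $Z$. MCAR at rate $q$ is the case $Q\equiv q$.

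## 3 Our Proposal: Variable Selection without Fitting the Mixture

The procedure takes $\kappa,s,\gamma,q$, an even order $r$, and a coefficient threshold $b\in(0,1]$. With a sufficiently small $c_0=c_0(\kappa)$, set
$$
p=\frac q2,\qquad \gamma_0=\frac{\gamma}{4\kappa^2},\qquad \theta=\frac1{2000\kappa^3},\qquad h=\theta\sqrt{p/r},\qquad \rho=\theta\sqrt{p\gamma_0},
$$
$$
\eta=\frac{70^{-r}}8,\qquad \zeta=\frac{c_0\gamma_0\eta e^{-r}}{r},\qquad \lambda=\frac{\zeta}{\sqrt s}.
$$

**Thinning the Masks.** For each record, draw an independent $B\sim\mathrm{Bin}(D,p)$ and keep a uniformly random subset of $O$ of size $\min(B,|O|)$. With high probability, this produces an MCAR sample at rate $p$.

**One Linear Form per Variable.** As in non-Gaussian component analysis [4], we look for non-Gaussian linear forms. By (1), $v^\top Y$ is Gaussian whenever it is uncorrelated with $Y^{\mathbb S}$. If $Vv\approx e_d$ coordinatewise, then $v^\top Y$ is therefore nearly Gaussian for every $d\notin\mathbb S$, including every redundant variable. Given an estimate $\widehat V$, we take
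$$
v^{(d)}\in\arg\min\{\|v\|_1:\ \|\widehat Vv-e_d\|_\infty\le\lambda\},\tag{2}
$$
with $v^{(d)}=0$ if the constraint is infeasible. This is the linear program of [7]. As in [15], we need an approximate solution of $Vv=e_d$, and do not need an estimate of $V^{-1}$.

**Characteristic Functions from Incomplete Records.** The form $v^\top Y$ may be unobserved in every record. Under MCAR, however, the observable statistic
$$
T_v(t)=\prod_{d=1}^D\Big(1+\frac{O_d}{p}\big(e^{itv_dY_d}-1\big)\Big)\tag{3}
$$
is unbiased for $\mathbb Ee^{itv^\top Y}$. Coordinatewise inversion of erasures is familiar from population recovery [12]. We use (3) only on the grid $\mathcal T=\{lh:l\text{ integer},\ |l|\le2r\}$.

**A Graded Normality Score.** Let $\mathcal DF(t)=(F(t+h)-F(t-h))/(2i)$. For a function $F$ on $\mathcal T$, define the norm
$$
\|F\|_*=\max\left\{\frac{|\mathcal D^jF(lh)|}{\rho^{\min(j,r)}}:\ j,l\text{ integers},\ j\ge0,\ j+|l|\le2r\right\}.\tag{4}
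$$
Differences of order $j\le r$ are measured on the scale $\rho^j$. The score can thus tolerate the low-order errors left by (2), while detecting a much smaller discrepancy at high order.

**Algorithm 1 (Two-stage role recovery).** Thin all records and split them into two halves. All expectations are estimated by median of means.

*Stage A: Ranking.*

1. On the first half, estimate first and second moments from $O_dY_d/p$, $O_dY_d^2/p$ and $O_dO_{d'}Y_dY_{d'}/p^2$ for $d\ne d'$. Form $\widehat m$ and $\widehat V$.
2. For every $d$, compute $v=v^{(d)}$ from (2).
3. On the second half, compute an estimate $\widehat\varphi_d(t)$ of $\mathbb ET_v(t)$ for $t\in\mathcal T$. Set
$$
\widehat\psi_d(t)=\exp\big(\tfrac12t^2v^\top\widehat Vv-itv^\top\widehat m\big)\widehat\varphi_d(t),\qquad \mathcal O(d)=\|\widehat\psi_d-1\|_*.
$$

*Stage B: Role assignment.*

1. Set $\widehat{\mathbb S}=\{d:\mathcal O(d)>2\eta\}$ and $\widehat\beta=\widehat V_{\widehat{\mathbb S}\widehat{\mathbb S}}^{-1}\widehat V_{\widehat{\mathbb S}\widehat{\mathbb S}^c}$, using a pseudoinverse if necessary.
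2. Let $\widehat{\mathbb R}$ and $\widehat{\mathbb U}$ index the rows and columns of $\widehat\beta$ that contain an entry of absolute value above $b/2$. The other columns form $\widehat{\mathbb W}$.

## 4 Theoretical Properties

Let $\omega_r$ be the weight of the largest node in the Gauss–Hermite rule with $r/2$ nodes. Section A recalls that $\omega_r=e^{-(1+o(1))r}$.

**Theorem 1 (Role recovery).** *Suppose Assumptions 1–3 hold, and let $\alpha\in(0,1/2]$. Let $r\ge6$ be even, and suppose one of the following holds, with $C=C(\kappa)$ sufficiently large.*

- *(a) The covariance is common, $\min_k\pi_k\ge w$, and $\omega_r\le w/4$. The least such $r$ is $(1+o(1))\ln(1/w)$ as $w\to0$.*
- *(b) The covariance is common, $\max_{k,l}\|\Sigma^{-1/2}(\mu_k-\mu_l)\|_2\le\Delta$, and $r\ge C\Delta^2/\gamma$.*
- *(c) The covariances are unrestricted, $\min_k\pi_k\ge w$, and $r\ge C\ln(2/w)/\gamma$.*

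*Run Algorithm 1 on*
$$
N=2\left\lceil s^2\left[\Big(\frac C{\gamma q}\Big)^r+\frac C{q^2b^2}\right]\ln\frac D\alpha\right\rceil\tag{5}
$$
*records, and assume $qD\ge32\ln(8N/\alpha)$. Then, with probability at least $1-\alpha$:*

1. *$\mathcal O(d)\ge3\eta$ for all $d\in\mathbb S$ and $\mathcal O(d)\le2\eta$ for all $d\notin\mathbb S$. In particular, $\widehat{\mathbb S}=\mathbb S$.*
2. *If every nonzero row and every nonzero column of $\beta$ has an entry of absolute value at least $b$, then $(\widehat{\mathbb R},\widehat{\mathbb U},\widehat{\mathbb W})=(\mathbb R,\mathbb U,\mathbb W)$.*

*The algorithm solves $D$ linear programs with $O(D)$ variables and constraints, and uses $O(rND^2)$ further operations. Under MCAR at a known rate $q$, one may skip the thinning and take $p=q$. The condition on $qD$ is then unnecessary.*

To recover $\mathbb S$ alone, take $b=1$.

For the converse, fix $D,s,\kappa,\gamma,q,w$. Consider all common-covariance models that satisfy Assumptions 1–3 and $\min_k\pi_k\ge w$. Let $N^*$ be the least sample size at which some estimator returns $\mathbb S$ with probability at least $2/3$ for every such model.

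**Theorem 2 (The optimal degree).** *Let $\kappa\ge4$ and $\gamma\le1/9$. If $r\ge4$ is even, $w\le qe^{-r}/(4r^2)$ and $D\ge s\ge2r/q+1$, then*
$$
N^*\ge\tfrac1{10}(33\gamma q)^{-r}.
$$
*This holds already under MCAR, with all proportions in $[w,2w]$.*

*Consequently, fix such $\kappa,\gamma$ and any $q\in(0,1]$. Let $w\to0$ with $D\ge s$, $s/\ln(1/w)\to\infty$ and $s\ln D=w^{-o(1)}$. Then*
$$
\ln\frac1{\gamma q}-\ln33\ \le\ \liminf\frac{\ln N^*}{\ln(1/w)}\ \le\ \limsup\frac{\ln N^*}{\ln(1/w)}\ \le\ \ln\frac1{\gamma q}+C.\tag{6}
$$

Two complementary bounds put these results in context. Both concern complete data and success probability $2/3$. The first uses the standard moment comparison method [27].

**Proposition 1 (Counting the clusters is harder).** *For each $K\ge2$, there are two common-covariance models with $\kappa=1$, $\mathbb S=\{1\}$, $\gamma_1=1/3$ and $\Delta\le2$, having $K$ and $2K$ equally weighted clusters. Distinguishing them requires at least $\sqrt{(2K)!}/3$ records.*

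**Proposition 2 (Unrestricted covariances).** *For every sufficiently large even $K$, there are two models with $D=\kappa=2$, at most $K$ clusters, proportions at least $1/(2K)$, and different sets $\mathbb S$. In both, every relevant variable has $\gamma_d\ge cK^{-4}$ and partial $R^2$ at least $1/32$. Distinguishing them requires at least $\exp(cK^{1/9})$ records.*

**Proof sketch.** After its Gaussian part is removed, the form returned by (2) is nearly zero if $d\notin\mathbb S$, and nearly a multiple of $L_d$ if $d\in\mathbb S$. In the second case, one of its first $r$ moments must differ from the Gaussian value. The score (4) detects this at frequencies of order $\sqrt{qr}$. There the signal is at least $(c\gamma q)^{r/2}$, while (3) has variance at most $2^r$ in every dimension. For Theorem 2, we spread a Gauss–Hermite variable over about $r/q$ coordinates, so that its presence decides the role of one further variable.

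**Implications of the theorems.** For proportions of order $1/K$, (6) gives the optimal sample size as $K^{\ln(1/(\gamma q))+O(1)}$. Missingness therefore raises the degree of the polynomial. In this regime, informative response rates cost at most an additive constant in the degree, compared with MCAR.

In the models of Proposition 1, Theorem 1(b) finds $\mathbb S$ from $O(\ln(D/\alpha))$ records, whatever $K$ is. Recovering the true $K$ is thus not a prerequisite for selecting the variables.

Proposition 2 shows that the order in (a) does not extend to unrestricted covariances, since it would give $N=\exp(O(\ln^2K))$. It also shows that partial $R^2$ cannot replace $\gamma_d$ in (c).

There is no conflict with the lower bound of [10]. The hard instances there spread their signal over all coordinates, so individual variables have vanishing strength.

## 5 Conclusion, Limitations and Perspectives

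Under Assumptions 1–3 and the conditions of Theorem 1, variable roles can be recovered at a cost polynomial in the number of balanced clusters, however much these overlap. For a common covariance, we determined the degree up to an additive constant in the regime of Theorem 2.

The constants are large, and we make no claim about performance at practical sample sizes. We have not shown that the factor $s^2\ln D$, or the order in case (c), is optimal. With unrestricted covariances, relevant variables with $\gamma_d=0$ are not covered. Assumption 3 excludes rates that depend on both the cluster and the variable, as well as the mixed MAR and MNARz mechanism of [14]. We do not know whether polynomial dependence on $K$ holds for those mechanisms, or for MNARz when $qD$ is small.

---

# Supplementary Materials

## A Preliminaries

We use the following standard facts.

**(F1) Median of means [16].** From $n\ge C\ln(2/\alpha)$ independent copies of a variable with variance at most $\sigma^2$, this estimator has error at most $C\sigma\sqrt{\ln(2/\alpha)/n}$ with probability at least $1-\alpha$. Real and imaginary parts are treated separately.

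**(F2) Gaussian concentration [5, Theorem 5.5].** If $Y$ is Gaussian with covariance at most $\kappa I$ and $f$ is $L$-Lipschitz, then $\mathbb Ee^{f(Y)}\le\exp(\mathbb Ef(Y)+\kappa L^2/2)$.

**(F3) Hermite polynomials.** Cramér's inequality [1, 22.14.17] gives $\mathrm{He}_j(x)^2/j!\le1.19e^{x^2/2}$. If $X$ is a finite Gaussian mixture with component variances in $(0,1]$, Parseval's identity gives
$$
\chi^2(X\,\|\,G)=\sum_{j\ge1}\frac{(\mathbb E\,\mathrm{He}_j(X))^2}{j!}.
$$

**(F4) Gauss–Hermite quadrature [23].** Let $r=2n\ge4$, and let $x_1<\dots<x_n$ be the zeros of $\mathrm{He}_n$. They are symmetric about zero, and $\sqrt{n-1}\le x_n\le2\sqrt n$. The weights
$$
\frac{n!}{\mathrm{He}_n'(x_l)^2}=\Big(\sum_{j<n}\frac{\mathrm{He}_j(x_l)^2}{j!}\Big)^{-1}
$$
define a probability law on these zeros whose moments of order below $r$ equal those of $G$. By (F3), every weight is at least $e^{-r}/r$. Also $\omega_r\le\mathbb P(G>x_{n-1})$ and $x_{n-1}=(2-o(1))\sqrt n$ [23, Theorems 3.41.1 and 6.32]. Hence $\omega_r=e^{-(1+o(1))r}$.

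**(F5) Two-point bounds.** Distinguishing $P$ from $P'$ with probability $2/3$ from $N$ observations requires $\mathrm{TV}(P^N,P'^N)\ge1/3$. This distance is at most $N\,\mathrm{TV}(P,P')$, and at most $\sqrt{N\chi^2(P\|P')/2}$.

We also use $\mathbb E|G|^j\le j^{j/2}$. Assumption 1 implies
$$
V\succeq I/\kappa,\qquad \Sigma_k\preceq\kappa^2V,\qquad \mathbb E[Y_d^2\mid Z]\le2\kappa^2.
$$

## B Proof of Main Results

### B.1 Proof of Theorem 1

**Lemma 1 (Thinning).** *The thinned sample can be coupled with an MCAR sample at rate $p$ from the same mixture, so that the two differ with probability at most $2Ne^{-qD/32}$.*

*Proof.* Given $(Y,Z,Q,|O|)$, the set $O$ is uniform among sets of its size. We may therefore take $O$ to be the first $|O|$ entries of a uniform permutation independent of $(Y,Z,Q,|O|,B)$. The thinned set is then its first $\min(B,|O|)$ entries.

The first $B$ entries form a Bernoulli$(p)$ mask independent of $(Y,Z)$. The two masks agree unless $B>|O|$. Chernoff's bounds give $\mathbb P(B\ge3qD/4)\le e^{-qD/24}$ and $\mathbb P(|O|\le3qD/4)\le e^{-qD/32}$. Sum over the records. ∎

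**Lemma 2 (Approximate decorrelation).** *Suppose all entries of $\widehat m-m$ and $\widehat V-V$ are at most $\zeta\lambda^2/\kappa^2$ in absolute value. Then $v=v^{(d)}$ satisfies*
$$
\|Vv-e_d\|_\infty\le2\lambda,\qquad v^\top Vv\le4\kappa,\qquad \|v\|_2\le2\kappa.
$$
*Moreover, $\epsilon_1=v^\top(m-\widehat m)$ and $\epsilon_2=v^\top(\widehat V-V)v$ satisfy $|\epsilon_1|,|\epsilon_2|\le\zeta$.*

*Proof.* Let $v^\circ$ minimize $\frac12x^\top Vx-x_d+\frac\lambda2\|x\|_1$. Optimality gives $\|Vv^\circ-e_d\|_\infty\le\lambda/2$. The minimum is at most zero, and $\frac12x^\top Vx-x_d\ge-\kappa/2$ for all $x$. Hence $\|v^\circ\|_1\le\kappa/\lambda$.

Every $x$ with $\|x\|_1\le\kappa/\lambda$ satisfies $\|(\widehat V-V)x\|_\infty\le\lambda/2$. Thus $v^\circ$ is feasible in (2), so $\|v\|_1\le\kappa/\lambda$. This proves the bounds on $Vv-e_d$, $\epsilon_1$ and $\epsilon_2$. Finally,
$$
v^\top Vv\le|v_d|+2\lambda\|v\|_1\le\sqrt{\kappa\,v^\top Vv}+2\kappa.
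$$
Therefore $v^\top Vv\le4\kappa$, and $\|v\|_2^2\le\kappa\,v^\top Vv\le4\kappa^2$. ∎

**Lemma 3 (Variance under erasures).** *Under MCAR at rate $p$, if $\|v\|_2\le2\kappa$ and $t\in\mathcal T$, then $\mathbb ET_v(t)=\mathbb Ee^{itv^\top Y}$ and $\mathbb E|T_v(t)|^2\le2^r$.*

*Proof.* Given $Y$, the factors in (3) are independent. Factor $d$ has mean $e^{itv_dY_d}$ and second absolute moment
$$
1+(p^{-1}-1)|e^{itv_dY_d}-1|^2\le1+x_d^2Y_d^2,\qquad x=tv/\sqrt p.
$$
Since $t^2\le4\theta^2pr$, we have $\|x\|_2^2\le16\theta^2\kappa^2r$.

Let $f(y)=\sum_d\ln(1+x_d^2y_d^2)$. Its $d$th partial derivative is bounded by $|x_d|$, so $f$ is $\|x\|_2$-Lipschitz. Within each cluster its mean is at most $2\kappa^2\|x\|_2^2$. Applying (F2) within each cluster gives
$$
\mathbb E|T_v(t)|^2\le\mathbb Ee^{f(Y)}\le e^{3\kappa^2\|x\|_2^2}\le2^r.\qquad∎
$$

**Lemma 4 (Upper bounds for the score).** *For every $F$, $\|F\|_*\le\rho^{-r}\max_{\mathcal T}|F|$. If $F$ is entire and $R=\sqrt{r/\gamma_0}$, then $\|F\|_*\le\sup_{|z|\le2R}|F(z)|$.*

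*Proof.* We have $|\mathcal DF(t)|\le\max(|F(t+h)|,|F(t-h)|)$. This proves the first claim. It also reduces the second claim to differences of order $j\le r$.

Such a difference is bounded by $h^j\sup_{|t|\le2rh}|F^{(j)}(t)|$. Since $2rh\le R$, Cauchy's estimate bounds this by $h^jj!R^{-j}\sup_{|z|\le2R}|F(z)|$. Finally, $h^jj!R^{-j}\le(hr/R)^j=\rho^j$. ∎

For a real random variable $X$, define its moment discrepancy
$$
\mathfrak d(X)=\max_{1\le j\le r}r^{-j/2}|\mathbb EX^j-\mathbb EG^j|.
$$
Given $g\in[\gamma_0,2\kappa]$, put $\delta=h\sqrt g$ and $\varrho=\delta\sqrt r$. Then
$$
\rho\le\varrho\le\vartheta:=\frac1{1000\kappa^2}.
$$
Define the *folding* $\widetilde x=\delta^{-1}\arcsin(\sin\delta x)$. This map is 1-Lipschitz, satisfies $|\widetilde x|\le|x|$, and fixes $x$ when $|\delta x|\le\pi/2$. For $j\le r$, it follows that
$$
|\mathbb E\widetilde X^j-\mathbb EX^j|\le2\,\mathbb E\big[|X|^j\mathbf 1\{|\delta X|>1\}\big]\le2\delta^{2r-j}\mathbb EX^{2r}\le2r^{j/2}\vartheta^r\,\mathbb E\big[(X^2/r)^r\big].\tag{7}
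$$

**Lemma 5 (A moment gap gives a large score).** *Let $\psi(t)=e^{gt^2/2}\mathbb Ee^{it\sqrt gX}$, where $g\in[\gamma_0,2\kappa]$ and $X$ is any real random variable. If $\mathfrak d(\widetilde X)\ge7^{-r}$, then $\|\psi-1\|_*\ge4\eta$.*

*Proof.* Put $F=\psi-1$ and $H(t)=e^{-gt^2/2}=\mathbb Ee^{it\sqrt gG}$. Since $\mathcal De^{itx}=\sin(hx)e^{itx}$,
$$
y_l:=\mathbb E\sin^l(\delta X)-\mathbb E\sin^l(\delta G)=\mathcal D^l(FH)(0).
$$
The same identity gives $|\mathcal D^jH|\le\delta^j\mathbb E|G|^j\le(\sqrt2\varrho)^j$ for $j\le2r$.

Iterating $\mathcal D(FH)(t)=\mathcal DF(t)H(t+h)+F(t-h)\mathcal DH(t)$ yields
$$
y_l=\sum_{j=0}^l\binom lj\mathcal D^jF(-(l-j)h)\,\mathcal D^{l-j}H(jh).
$$
As $\rho\le\varrho\le1$ and $(1+\sqrt2)^2<6$, we obtain
$$
|y_l|\le6^r\|F\|_*\varrho^{\min(l,r)}\qquad(l\le2r).
$$
For $l>2r$,
$$
|y_l|\le\mathbb E\sin^{2r}(\delta X)+\mathbb E\sin^{2r}(\delta G)\le|y_{2r}|+2(2\varrho^2)^r.
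$$
Hence, whenever $1\le j\le r$ and $l\ge j$,
$$
|y_l|\le\big(6^r\|F\|_*+2(2\vartheta)^r\big)\varrho^j.
$$

On $[-1,1]$ we have $(\arcsin x)^j=\sum_{l\ge j}a_{jl}x^l$, with $a_{jl}\ge0$ and $\sum_la_{jl}=(\pi/2)^j$. Therefore
$$
r^{-j/2}|\mathbb E\widetilde X^j-\mathbb E\widetilde G^j|=\varrho^{-j}\Big|\sum_{l\ge j}a_{jl}y_l\Big|\le10^r\|F\|_*+2(\pi\vartheta)^r.
$$
By (7), replacing $\widetilde G$ by $G$ adds at most $2(2\vartheta)^r$. Thus
$$
7^{-r}\le10^r\|F\|_*+4(\pi\vartheta)^r.
$$
The last term is at most $7^{-r}/2$, so $\|F\|_*\ge70^{-r}/2=4\eta$. ∎

The next two lemmas supply the moment gap. The first is a quantitative form of the Chebyshev–Markov–Stieltjes argument at the largest quadrature node.

**Lemma 6 (Moment gap for a common covariance).** *Let $X$ have finite support. If all its atoms have mass at least $4\omega_r$, or if $|X|\le\sqrt r/4$, then $\mathfrak d(X)\ge7^{-r}$.*

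*Proof.* In the notation of (F4), set
$$
P(x)=\frac1{n!}\prod_{l<n}(x-x_l)^2,\qquad x_*=x_n-\frac1{2x_n}\ge\frac{x_n}2\ge\frac{\sqrt r}4.
$$
Then $P(x_n)=1/\omega_r$. Exactness of the quadrature gives
$$
\mathbb EP(G)=1,\qquad \mathbb E[(G-x_*)P(G)]=\frac1{2x_n}\ge\frac1{4\sqrt n}.
$$
Hermite's differential equation gives
$$
\sum_{l<n}\frac1{x_n-x_l}=\frac{\mathrm{He}_n''(x_n)}{2\,\mathrm{He}_n'(x_n)}=\frac{x_n}2.
$$
Consequently, for $x\ge x_*$,
$$
\prod_{l<n}\frac{x-x_l}{x_n-x_l}\ge\prod_{l<n}\Big(1-\frac1{2x_n(x_n-x_l)}\Big)\ge\frac34,
$$
so $P(x)\ge9/(16\omega_r)$.

Under either hypothesis, $\mathbb P(X>x_*)$ is zero or at least $4\omega_r$. In the first case, $\mathbb E[(X-x_*)P(X)]\le0$. In the second, $\mathbb EP(X)\ge9/4$. Thus one of the polynomials $P$ and $(x-x_*)P$ has expectations under $X$ and $G$ that differ by at least $1/(4\sqrt n)$.

Both polynomials have degree below $r$, and their roots have absolute value at most $\sqrt{2r}$. In the variable $x/\sqrt r$, the absolute values of their coefficients therefore sum to at most
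$$
\frac{((1+\sqrt2)\sqrt r)^{r-1}}{n!}\le\frac{6^r}{(1+\sqrt2)\sqrt r},
$$
where we used $n!\ge(r/(2e))^{r/2}$. Hence $\mathfrak d(X)\ge\frac{1+\sqrt2}{2\sqrt2}6^{-r}\ge7^{-r}$. ∎

**Lemma 7 (Moment gap for unrestricted covariances).** *Let $X\sim\sum_k\pi_k\mathcal N(a_k,\sigma_k^2)$, with $\pi_k\ge w$, $\sigma_k\le2\kappa$ and $|1-\max_k\sigma_k^2|\ge\gamma/2$. If $r\ge C\ln(2/w)/\gamma$, then $\mathfrak d(\widetilde X)\ge7^{-r}$.*

*Proof.* Suppose not. By the periodicity and reflection symmetry of the sine, and the symmetry of $G$, replacing each $a_k$ by $\widetilde a_k$ leaves the law of $\widetilde X$ unchanged. So assume $a_k=\widetilde a_k$.

Folding is 1-Lipschitz, so the mean of $|\widetilde X|$ in component $k$ is at least $|a_k|-2\kappa$. Also $\mathbb E\widetilde X^r\le2r^{r/2}$. Jensen's inequality gives
$$
|a_k|\le2\kappa+(2/w)^{1/r}\sqrt r\le4\kappa\sqrt r.
$$
Thus $\mathbb E|X|^j\le(6\kappa\sqrt j)^j$ for $j\ge r$. By (7),
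$$
\mathfrak d(X)\le7^{-r}+2(72\kappa^2\vartheta)^r\le3\cdot7^{-r}.
$$

Let $t_0=\sqrt r/(40\kappa)$. For $|t|\le t_0$, splitting the exponential series at order $r$ gives
$$
|\mathbb Ee^{tX}-e^{t^2/2}|\le3\cdot7^{-r}e^{r/40}+2\sum_{j>r}(6e/40)^j\le\tfrac12.
$$
With $f_k(t)=a_kt+(\sigma_k^2-1)t^2/2$, this implies
$$
\tfrac12\le\sum_k\pi_ke^{f_k(t)}\le\tfrac32\qquad(|t|\le t_0).\tag{8}
$$
Choose $C$ so that $\gamma t_0^2/8\ge2\ln(2/w)+1$.

If some $\sigma_k^2\ge1+\gamma/2$, choose $t=\pm t_0$ with $a_kt\ge0$. Then $\pi_ke^{f_k(t)}\ge we^{\gamma t_0^2/4}>2$, contradicting (8).

Otherwise every $\sigma_k^2\le1-\gamma/2$. By (8), $f_k(t_0/2)\le\ln(2/w)$. Hence, for all $k$,
$$
f_k(t_0)=2f_k(t_0/2)+(\sigma_k^2-1)t_0^2/4\le-1.
$$
This also contradicts (8). ∎

**Proof of Theorem 1.**

**Sampling errors.** By Lemma 1, we may work with an MCAR sample at rate $p$, at a cost of $\alpha/4$ in probability. The statistics in step A1 have variance at most $C/p^2$. Put
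$$
\varepsilon_0=\min\{\zeta\lambda^2/\kappa^2,\ c_0b/s\}.
$$
By (F1), $Cp^{-2}\varepsilon_0^{-2}\ln(D/\alpha)$ records make all entrywise errors in $\widehat m$ and $\widehat V$ at most $\varepsilon_0$, with probability at least $1-\alpha/4$. This number is at most
$$
s^2q^{-2}(C^r\gamma^{-6}+Cb^{-2})\ln(D/\alpha),
$$
which is at most $N/2$ because $r\ge6$. Condition on a first half with this property, so that Lemma 2 applies.

Let $\psi_d$ be $\widehat\psi_d$ with $\widehat\varphi_d(t)$ replaced by $\mathbb Ee^{itv^\top Y}$. On $\mathcal T$, the exponential prefactor has modulus at most $e^{10\kappa\theta^2r}\le2^r$. By Lemma 3 and (F1), a second half of size
$$
C\,8^r\eta^{-2}\rho^{-2r}\ln(Dr/\alpha)\le(C/(\gamma q))^r\ln(D/\alpha)
$$
gives $\max_{\mathcal T}|\widehat\psi_d-\psi_d|\le\eta\rho^r$ for all $d$, with probability at least $1-\alpha/4$. Lemma 4 then gives $\|\widehat\psi_d-\psi_d\|_*\le\eta$. It remains to prove
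$$
\|\psi_d-1\|_*\le\eta\quad(d\notin\mathbb S),\qquad \|\psi_d-1\|_*\ge4\eta\quad(d\in\mathbb S).\tag{9}
$$

**Removing the Gaussian part.** By (1), $v^\top(Y-m)=A+v_{\mathbb S^c}^\top E$, where $A$ is a centered linear function of $Y^{\mathbb S}$. Taking covariances with $Y^{\mathbb S}$ identifies it as
$$
A=(Vv)_{\mathbb S}^\top V_{\mathbb S\mathbb S}^{-1}(Y^{\mathbb S}-m^{\mathbb S}).
$$
The independent Gaussian term cancels from $\psi_d$, leaving
$$
\psi_d(t)=e^{(\mathrm{Var}A+\epsilon_2)t^2/2}\,\mathbb Ee^{it(A+\epsilon_1)}.\tag{10}
$$

Let $A_0$ be obtained from $A$ by replacing $Vv$ with $e_d$. Since $\|(Vv-e_d)_{\mathbb S}\|_2\le2\lambda\sqrt s=2\zeta$,
$$
\mathrm{Var}(A-A_0)\le4\kappa\zeta^2,\qquad \mathrm{Var}(A-A_0\mid Z)\le4\kappa^3\zeta^2.\tag{11}
$$
If $d\notin\mathbb S$, then $A_0=0$. If $d\in\mathbb S$, then $A_0=L_d/\mathrm{Var}(L_d)$ and
$$
\mathrm{Var}A_0=(V_{\mathbb S\mathbb S}^{-1})_{dd}\in[1/(2\kappa^2),\kappa].
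$$
By (11), the total and within-cluster variances of $A$ differ from those of $A_0$ by at most $C\zeta$.

**Irrelevant variables.** Let $d\notin\mathbb S$ and $a_k=\mathbb E[A\mid Z=k]$. In cases (a) and (c) we have $w\ge e^{-2r}$, using (F4) for (a). Thus $|a_k|\le\sqrt{\mathrm{Var}A/w}\le C\zeta e^r$. In case (b), $|a_k|\le\Delta\sqrt{\mathrm{Var}(A\mid Z)}\le C\zeta e^r$.

By (10),
$$
\psi_d(z)=\sum_k\pi_k\exp\Big(i(a_k+\epsilon_1)z+\tfrac12\big(\mathrm{Var}A+\epsilon_2-\mathrm{Var}(A\mid Z=k)\big)z^2\Big).
$$
For $|z|\le2\sqrt{r/\gamma_0}$, each exponent has modulus at most $C\zeta e^rr/\gamma_0=Cc_0\eta\le\eta/2$. Hence $|\psi_d(z)-1|\le\eta$ there. Lemma 4 gives the first part of (9).

**Relevant variables in cases (a) and (b).** Here $A$ is the sum of $\xi=\mathbb E[A\mid Z]$ and an independent centered Gaussian. Set
$$
g=\mathrm{Var}\,\xi+\epsilon_2,\qquad X=(\xi+\epsilon_1)/\sqrt g.
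$$
We have $|g-\gamma_d\mathrm{Var}A_0|\le C\zeta$, so $g\in[\gamma_0,2\kappa]$. Equation (10) becomes $\psi_d(t)=e^{gt^2/2}\mathbb Ee^{it\sqrt gX}$.

In case (a), every atom of $\widetilde X$ has mass at least $w\ge4\omega_r$. In case (b),
$$
|\widetilde X|\le|X|\le\frac{\sqrt{2\kappa}\,\Delta+\zeta}{\sqrt{\gamma_0}}\le\frac{\sqrt r}4.
$$
Apply Lemma 6 to $\widetilde X$, and then Lemma 5.

**Relevant variables in case (c).** Set $g=\mathrm{Var}A+\epsilon_2\in[1/(4\kappa^2),2\kappa]$ and $X=(A+\epsilon_1)/\sqrt g$. The component variances of $X$ satisfy
$$
\sigma_k^2\le\kappa^2\,\mathrm{Var}A/g\le2\kappa^2,\qquad |1-\max_k\sigma_k^2|\ge\gamma_d-C\zeta\ge\gamma/2.
$$
Lemmas 7 and 5 apply. This completes (9) and proves the first conclusion.

**The remaining roles.** Now $\widehat{\mathbb S}=\mathbb S$, and $\|\widehat V_{\mathbb S\mathbb S}-V_{\mathbb S\mathbb S}\|_{\rm op}\le s\varepsilon_0\le1/(2\kappa)$. For $d\notin\mathbb S$, the column $\beta_d=V_{\mathbb S\mathbb S}^{-1}V_{\mathbb Sd}$ satisfies $\|\beta_d\|_2^2\le\kappa V_{dd}\le2\kappa^3$. Moreover,
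$$
\widehat\beta_d-\beta_d=\widehat V_{\mathbb S\mathbb S}^{-1}\big[(\widehat V_{\mathbb Sd}-V_{\mathbb Sd})-(\widehat V_{\mathbb S\mathbb S}-V_{\mathbb S\mathbb S})\beta_d\big].
$$
This has norm at most $Cs\varepsilon_0<b/2$, which proves the second conclusion.

Apart from the linear programs, the dominant cost is evaluating (3), a product of $D$ factors, for $D$ vectors, $4r+1$ frequencies and $N/2$ records. ∎

### B.2 Proof of Theorem 2

Gauss–Hermite laws are a standard source of lower bounds for mixtures [11, 27]. Here we must also give every relevant variable strength at least $\gamma$, and make the erasures cost a factor $q^r$.

**Construction.** Choose a power of two $J\in[r/q,2r/q)$. Put $u=(1,\dots,1)^\top/\sqrt J$ and $a=6\gamma\le2/3$. Take a Hadamard matrix of order $J$ whose first row is constant. Let $H$ be uniform on its other rows and their negatives. Then $H\perp u$, $\mathbb EH=0$, and
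$$
\mathrm{Cov}(H)=c_J(I-uu^\top),\qquad c_J=\frac J{J-1}\le\frac43.
$$
Let $Y_0\sim\mathcal N(0,1)$, $G_J\sim\mathcal N(0,I_J)$, $H$ and $X$ be independent. Set
$$
(Y_1,\dots,Y_J)^\top=G_J+H+u\,(Y_0+\sqrt a\,X).
$$
The remaining $D-J-1$ variables are independent standard normals.

In model 0, $X\sim\mathcal N(0,1)$ and the label is $H$. The pair $(Y_0,u^\top Y_{1:J})$ is Gaussian. It is independent of $H$ and of the projection of $Y_{1:J}$ on $u^\perp$, jointly. Thus (1) holds with $\mathbb S=\{1,\dots,J\}$, and variable 0 is redundant.

In model 1, $X$ has the Gauss–Hermite law with $r/2$ nodes, the label is $(H,X)$, and $\mathbb S=\{0,\dots,J\}$.

**The assumptions.** Each model has a common covariance. On the span of $e_0$ and $u$, it equals
$$
\begin{pmatrix}1&1\\1&2+a\end{pmatrix}\text{ in model 0},\qquad \begin{pmatrix}1&1\\1&2\end{pmatrix}\text{ in model 1}.
$$
It is the identity on the orthogonal complement. Its eigenvalues lie in $[1/4,4]$, and all mean entries are at most $1+\sqrt{2ar/J}<4$ in absolute value. By (F4), all proportions are at least $e^{-r}/(2Jr)\ge w$.

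Let $\Theta=V_{\mathbb S\mathbb S}^{-1}$ and $M=\mathrm{Cov}(\mathbb E[Y^{\mathbb S}\mid Z])$. Then $\gamma_d=(\Theta M\Theta)_{dd}/\Theta_{dd}$. In both models, $V_{\mathbb S\mathbb S}$ and $M$ act on $u^\perp$, within coordinates $1,\dots,J$, as the scalars $1+c_J$ and $c_J$. For $1\le d\le J$, the independent noise $G_J$ gives $\Theta_{dd}\le1$. Hence
$$
\gamma_d\ge\frac{(1-1/J)c_J}{(1+c_J)^2}=\frac1{(1+c_J)^2}>\frac19.
$$
In model 1, $L_0=Y_0-u^\top Y_{1:J}/(2+a)$. Its variance is $(1+a)/(2+a)$, and its between-cluster variance is $a/(2+a)^2$. So $\gamma_0=a/((1+a)(2+a))>\gamma$, where $\gamma_0$ here denotes the strength of variable 0.

**The divergence.** Let the masks be MCAR at rate $q$. Adding $H$ to the observed coordinates applies the same Markov kernel to both models. We may therefore omit $H$ when bounding their divergence.

Fix $O$, and let $x=|O\cap[J]|/J$. Given $X$, the observation belongs to a Gaussian location family with scalar parameter $\sqrt aX$. Its Fisher information $I_O$ equals $x$ if $0\in O$, and is at most $x$ otherwise. By sufficiency, the comparison reduces to that of $\sqrt y\,X+\sqrt{1-y}\,G$ with $G$, where $X$ has the Gauss–Hermite law and
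$$
y=\frac{aI_O}{1+aI_O}\le\min(ax,2/5).
$$
The $j$th Hermite moment of the first variable is $y^{j/2}\mathbb E\,\mathrm{He}_j(X)$. It vanishes for $1\le j<r$. Since $X^2\le2r$, (F3) bounds the conditional divergence by
$$
1.19e^r\sum_{j\ge r}y^j\le2(eax)^r.
$$
The Stirling numbers of the second kind satisfy $S(r,l)\le\binom rlr^{r-l}$. Since $Jx\sim\mathrm{Bin}(J,q)$,
$$
\mathbb E[(Jx)^r]\le\sum_lS(r,l)(Jq)^l\le(Jq+r)^r\le(2Jq)^r.
$$
The $\chi^2$ divergence for one record is thus at most $2(12e\gamma q)^r\le2(33\gamma q)^r$. If $N<(33\gamma q)^{-r}/10$, (F5) shows that the two sample laws are at total variation distance less than $1/3$. No estimator can then recover $\mathbb S$ with probability $2/3$ in both models.

**Balanced proportions.** Split each cluster of proportion $\pi_k$ into $\lfloor\pi_k/w\rfloor$ equal parts. Their proportions lie in $[w,2w]$. Make their means distinct by arbitrarily small shifts in $u^\perp$, within coordinates $1,\dots,J$. These shifts preserve (1) and the covariances. By continuity, they also preserve the strict bounds on the means, the strengths and the total variation distance.

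**The degree.** For fixed $q$, the largest even $r$ with $w\le qe^{-r}/(4r^2)$ is $(1-o(1))\ln(1/w)$. This gives the lower bound in (6). The upper bound follows from Theorem 1(a) with $b=1$ and $\alpha=1/3$. Its condition on $qD$ eventually holds, because $\ln N=O(\ln(1/w))=o(D)$. ∎

### B.3 Proof of Proposition 1

For $n\in\{K,2K\}$, let $Y_1$ be the uniform mixture of the laws $\mathcal N(\cos((2k-1)\pi/(2n)),1)$, $k\in[n]$. Let all other variables be independent standard normals.

By Gauss–Chebyshev quadrature, the law of the means has the arcsine moments through order $2n-1$. In particular, its variance is $1/2$, so $\gamma_1=1/3$. The moments of the two mixing laws agree below order $2K$, and differ by at most 1 at every order. Parseval's identity and the Cauchy–Schwarz inequality give
$$
\mathrm{TV}\le\frac12\Big(\sum_{j\ge2K}\frac1{j!}\Big)^{1/2}\le\frac1{\sqrt{(2K)!}}.
$$
Apply (F5). ∎

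### B.4 Proof of Proposition 2

**A compact representation of the Gaussian.** Consider the heat ball and the measure from its mean value formula [25]:
$$
\mathcal B=\{(x,\tau):0<\tau\le1,\ x^2\le\tau\ln(1/\tau)\},\qquad d\nu=\frac{x^2}{2\sqrt{2\pi}\,\tau^2}\,dx\,d\tau.
$$
Let $H_j(x,\tau)=\tau^{j/2}\mathrm{He}_j(x/\sqrt\tau)$, a polynomial of degree $j$. Under the substitution $x=yu$, $\tau=y^2$, the measure becomes $u^2\,du\,dy/\sqrt{2\pi}$ on $0<y\le e^{-u^2/2}$. Hence $\nu$ is a probability measure, and
$$
\int\tau\,d\nu=3^{-5/2},\qquad \nu(\tau\le t)\le Ct^{1/4}.
$$
The last bound uses $\min(\sqrt t,e^{-u^2/2})\le t^{1/4}e^{-u^2/4}$.

For $j\ge1$, the integral $\int H_j\,d\nu$ is a multiple of $\mathbb E[U^2\mathrm{He}_j(U)]$, where $U\sim\mathcal N(0,\sigma^2)$ and $\sigma^2=1/(j+1)$. Now
$$
\mathbb E[U^2e^{tU-t^2/2}]=(\sigma^2+\sigma^4t^2)e^{-j\sigma^2t^2/2},
$$
and the coefficient of $t^j$ on the right is zero. So $\int H_j\,d\nu=0$.

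**Discretization.** We use randomized cubature, as in [19]. Put $n=K/2$ and $\ell=\lfloor cn^{1/9}\rfloor$.

The closure of $\mathcal B$ is a convex body. Markov's inequality [26] gives $\sup_{\mathcal B}\|\nabla P\|_2\le C\ell^2\sup_{\mathcal B}|P|$ for polynomials of degree at most $\ell$. Shrink the body by a factor $c\ell^{-2}$ toward a maximizer of $|P|$. The result contains a disc of radius $c\ell^{-2}$ on which $|P|\ge\frac12\sup_{\mathcal B}|P|$. The density of $\nu$ is at least $cx^2$, so this disc has mass at least $c\ell^{-8}$. Therefore
$$
\sup_{\mathcal B}P^2\le\Lambda\int P^2\,d\nu,\qquad \Lambda=C\ell^8.
$$

Let $f$ be the vector formed by an $L^2(\nu)$-orthonormal basis of $\mathrm{span}\{1,H_1,\dots,H_\ell,\tau\}$. Then $\|f\|_2^2\le\Lambda$ on $\mathcal B$. Draw $z_k=(x_k,\tau_k)$, $k\in[n]$, independently from $\nu$, and set
$$
\Gamma=\frac1n\sum_kf(z_k)f(z_k)^\top,\qquad \xi=\int f\,d\nu-\frac1n\sum_kf(z_k).
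$$
We have $\mathbb E\|\Gamma-I\|_F^2\le\Lambda(\ell+2)/n$ and $\mathbb E\|\xi\|_2^2\le(\ell+2)/n$. Choose the constant in $\ell$ so that $n\ge100\Lambda(\ell+2)$. With positive probability, the points are distinct and
$$
\|\Gamma-I\|_{\rm op}\le\tfrac12,\qquad \|\xi\|_2\le\frac1{4\sqrt\Lambda},\qquad \min_k\tau_k\ge cn^{-4}.
$$
Fix such points. The weights $w_k=(1+f(z_k)^\top\Gamma^{-1}\xi)/n$ lie in $[1/(2n),3/(2n)]$ and satisfy $\sum_kw_kf(z_k)=\int f\,d\nu$.

**The two models.** Let $Y_1$ be the equal mixture of $\mathcal N(1,1)$ and $\mathcal N(-1,1)$, so that $\gamma_1=1/2$. Independently, let $Y_2\sim\mathcal N(0,1)$ in the first model, and
$$
Y_2\sim\sum_kw_k\,\mathcal N(x_k/\sqrt2,\ 1-\tau_k/2)
$$
in the second. The relevant sets are $\{1\}$ and $\{1,2\}$. The second model has $K$ clusters, with proportions at least $1/(2K)$.

In the second model,
$$
\mathbb E\,\mathrm{He}_j(Y_2)=2^{-j/2}\sum_kw_kH_j(z_k),
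$$
which vanishes for $1\le j\le\ell$. Thus $\mathrm{Var}\,Y_2=1$ and $\gamma_2=\min_k\tau_k/2\ge cK^{-4}$. Since $H_2=x^2-\tau$, the partial $R^2$ of $Y_2$ is $\frac12\int\tau\,d\nu>1/32$.

On $\mathcal B$, Cramér's inequality gives $H_j^2/j!\le1.19\tau^{j-1/2}\le1.19$ for $j\ge1$. By (F3), the $\chi^2$ divergence between the models is at most $1.19\cdot2^{-\ell}$. Now (F5) gives $N\ge c2^\ell$, which is at least $\exp(cK^{1/9})$ for large $K$. ∎
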